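# A Short Proof of the Bounds for Gaussian State Amplification with Noisy State Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandemer, Tian, and Shamai gave one inner bound and two outer bounds on the tradeoff between message rate and mean square state distortion for a power-constrained scalar Gaussian channel. The additive state is i.i.d. Gaussian, and the sender sees it noncausally through independent Gaussian noise. Short, self-contained proofs of all three bounds are presented. The inner bound follows from comparing the volumes of two balls, and both outer bounds follow from projecting onto a single estimation error. When the power and all variances are positive, the same projection also shows that the inner bound is tight.

## I. Introduction

Suppose that a sender holds a noisy copy of the additive state of a Gaussian channel. With one transmission, it must deliver a message and help the receiver estimate that state.

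Sutivong *et al.* [1] found the optimal tradeoff when the copy is exact, using analog signaling together with dirty paper coding [2]. Tian [3] solved the case of a noisy copy and no message. For the general problem, Bandemer, Tian, and Shamai [4] (see also the journal version [5]) obtained an inner bound and two outer bounds. These three theorems form the main result of [4], and we prove each of them in full.

The inner bound in [4] rests on typicality and the Gelfand–Pinsker theorem [6]. The estimator also needs the auxiliary codeword, whose recovery takes a further argument, as Grover, Wagner, and Sahai [7] explain. The shortest general treatment we know is the Poisson matching lemma of Li and Anantharam [8]. We keep the idea of a Poisson codebook but make it homogeneous in Euclidean space, as Anantharam and Baccelli [9] do for channels without state. We then encode and decode by the scaled nearest-point rules of lattice dirty paper coding [10]. The error probability is bounded by a ratio of volumes. Typical sets, auxiliary rates, information densities, and the matching lemma are all unnecessary.

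The two outer bounds have separate proofs in [4]. The first splits the channel noise and invokes a remote source coding bound from [3]. The second compares two estimation errors symbol by symbol and combines the comparisons through a convex function. We keep the entropy calculation of the second proof, variants of which appear in [1] and [7]. The rest of both proofs is replaced by one use each of the Cauchy–Schwarz and Bessel inequalities on whole blocks. The key is to work with the error of the conditional mean, which is orthogonal to everything the receiver can compute.

Section II fixes the model, Sections III and IV prove the bounds, and Section V gives examples. The Appendix, on which the three proofs do not depend, closes the gap between the bounds left in [4].

## II. Problem definition

The channel is $Y_i=X_i+S_i+Z_i$, with $S_i\sim\mathrm N(0,Q)$ and $Z_i\sim\mathrm N(0,N)$. Before transmitting, the sender observes every $S_i$ corrupted by additive $\mathrm N(0,\sigma_u^2)$ noise. All state and noise variables are independent. We take $P,Q,N,\sigma_u^2>0$ and use base-2 logarithms.

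An encoder maps the observations and an independent uniform message $M\in\{1:2^{nR}\}$ to $X^n$, subject to $\mathsf E|X^n|^2\le nP$. Here $|\cdot|$ is Euclidean length. A decoder maps $Y^n$ to $(\hat M,\hat S^n)$. The pair $(R,D)$, with $R\ge0$, is achievable if some sequence of codes has
$$\mathsf P\{\hat M\ne M\}\to0,\qquad \limsup_{n\to\infty}\tfrac1n\mathsf E|S^n-\hat S^n|^2\le D.$$
The rate–state-distortion region is the closure of the set of such pairs.

As in [4], put $\lambda=Q/(Q+\sigma_u^2)$, $Q'=\lambda Q$, and $N'=Q-Q'$. Let $V_i$ be $\lambda$ times the $i$th observation (denoted $\tilde V_i$ in [4]). Then
$$S_i=V_i+W_i,\qquad Y_i=X_i+V_i+G_i,\qquad G_i=W_i+Z_i, \tag{1}$$
where $V_i,W_i,Z_i$ are independent centered Gaussians with variances $Q',N',N$. The variance of $G_i$ is $K=N+N'$, and $X^n$ is a function of $(M,V^n)$.

For any real gain $g$ with $g^2Q'\le P$, we abbreviate
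$$a=1+g,\qquad p=P-g^2Q',\qquad P_Y=a^2Q'+p+K=P+Q+N+2gQ'. \tag{2}$$

## III. Inner bound

For $\alpha\ge0$ and $\beta\in(0,1]$, take $g=\sqrt{(1-\beta)P/Q'}$, so that $p=\beta P$, and let
$$r=\begin{bmatrix}aQ'+N'\\ \alpha aQ'\end{bmatrix},\qquad 
\Sigma=\begin{bmatrix}P_Y&p+\alpha a^2Q'\\ p+\alpha a^2Q'&p+\alpha^2a^2Q'\end{bmatrix}.$$

**Theorem 1** ([4, Theorem 1]). The pair $(R,D)$ is achievable if, for some such $\alpha$ and $\beta$,
$$R<R^*:=\frac12\log\frac{pP_Y}{K(p+\alpha^2a^2Q')+(1-\alpha)^2a^2pQ'}, \tag{3}$$
$$D\ge D^*:=Q-r^{\mathsf T}\Sigma^{-1}r. \tag{4}$$

The value $\beta=0$, also listed in [4], contributes no pairs, since $R^*$ is then $-\infty$ or undefined.

*Proof.* Let $V,\tilde X,W,Z$ be independent centered scalar Gaussians with variances $Q',p,N',N$, and set
$$U=\alpha aV+\tilde X,\qquad Y=aV+\tilde X+W+Z,\qquad S=V+W.$$
The pair $(Y,U)$ has covariance matrix $\Sigma$ and has covariance $r$ with $S$. The denominator in (3) is $\det\Sigma$. The best linear estimate $\gamma Y$ of $U$ has mean square error $q=\det\Sigma/P_Y$, so (3) says $q<2^{-2R}p$. Fix $\rho$ with $q<\rho<2^{-2R}p$. Write $\pi_t$ for projection onto the ball of radius $\sqrt{nt}$ about the origin.

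*Codebook generation.* For each message $m$, draw an independent homogeneous Poisson process $\mathcal C(m)$ in $\mathbb R^n$. Choose its intensity so that a ball of radius $\sqrt{nt}$ contains $(t/p)^{n/2}$ points on average. We use three basic properties of such a process [11]:

- Its law is translation invariant.
- A ball with mean count $\nu$ is empty with probability $e^{-\nu}$.
- Given the point nearest to a fixed center, the remaining points form a Poisson process of the same intensity outside the ball reaching that point.

*Encoding.* Let $u^n$ be the point of $\mathcal C(m)$ nearest to $\alpha av^n$. Put $\tilde x^n=u^n-\alpha av^n$ and send $\pi_P(gv^n+\tilde x^n)$. The power constraint always holds.

By translation invariance, $\tilde X^n$ is independent of $(V^n,W^n,Z^n)$. Moreover,
$$\mathsf P\{|\tilde X^n|^2>nt\}=\exp\bigl(-(t/p)^{n/2}\bigr),$$
so $|\tilde X^n|^2/n\to p$ in probability. The other three vectors are independent and white Gaussian. Hence the Gram matrix of $(V^n,\tilde X^n,W^n,Z^n)/\sqrt n$ tends in probability to $\operatorname{diag}(Q',p,N',N)$.

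Thus, for every fixed linear combination of these vectors, $|\cdot|^2/n$ tends in probability to the variance of its scalar counterpart. Since $g^2Q'+p=P$, the projection $\pi_P$ moves the input by only $o(\sqrt n)$ in probability. The same limits therefore hold for combinations involving $Y^n$.

*Decoding and probability of error.* Let $\hat u^n$ be the point of $\bigcup_m\mathcal C(m)$ nearest to $\gamma y^n$, and let $\hat m$ be its message. Condition on $(M,V^n,U^n,W^n,Z^n)$, which determines $Y^n$. The codewords other than $U^n$ then have total intensity at most $2^{nR}$ times that of one process. Counting those within distance $\sqrt{n\rho}$ of $\gamma Y^n$ gives
$$\mathsf P\{(\hat M,\hat U^n)\ne(M,U^n)\}\le \mathsf P\{|U^n-\gamma Y^n|^2>n\rho\}+2^{nR}(\rho/p)^{n/2}.$$
Both terms tend to zero by the choice of $\rho$.

*Estimation and distortion.* With $(b_1,b_2)=r^{\mathsf T}\Sigma^{-1}$, output $\hat s^n=\pi_Q(b_1y^n+b_2\hat u^n)$. The scalar estimate $b_1Y+b_2U$ of $S$ has mean square error $D^*$ and variance $Q-D^*\le Q$. The projection is again negligible, so $\Delta_n=|S^n-\hat S^n|^2/n$ tends to $D^*$ in probability. Since $\Delta_n\le2|S^n|^2/n+2Q$ is bounded in $L^2$, we also have $\mathsf E|\Delta_n-D^*|\to0$.

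Finally, for each $n$, fix a codebook for which $\mathsf P\{\hat M\ne M\}+\mathsf E|\Delta_n-D^*|$ is at most its average over codebooks. ∎

## IV. Outer bounds

For $\bar N\in[0,N]$ and $x\in[0,Q']$, define
$$E_S=\frac{Q\bar N\sigma_u^2}{Q\bar N+Q\sigma_u^2+\bar N\sigma_u^2},\qquad 
f(x)=\Bigl(\sqrt x-\sqrt{N'/Q'}\sqrt{Q'-x}\Bigr)_+^2,$$
where $t_+=\max\{t,0\}$.

**Theorem 2** ([4, Theorem 2]). Let $(R,D)$ be achievable. For each $\bar N\in[0,N]$, some $\bar r\in[0,\sqrt{P(Q+\sigma_u^2)}]$ satisfies
$$R\le\frac12\log\frac{(Q+\sigma_u^2)(P+N+E_S)-\bar r^2}{(Q+\sigma_u^2)(N-\bar N)}, \tag{5}$$
$$D\ge\left(1+2^{2R}\frac{Q(\bar N+\sigma_u^2)(N-\bar N)}{\bar N\sigma_u^2(P+Q+N+2\lambda\bar r)}\right)E_S. \tag{6}$$
At $\bar N=0$ and $\bar N=N$, the right sides are read as limits.

**Theorem 3** ([4, Theorem 3]). Let $(R,D)$ be achievable. Some $\bar r\in[0,\sqrt{P(Q+\sigma_u^2)}]$ satisfies
$$R\le\frac12\log\frac{\sigma_u^2(N+P+Q)+Q(N+P)-\bar r^2}{(Q+\sigma_u^2)(N+N')}, \tag{7}$$
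$$D\ge f\left(\frac{Q'(N+N')}{P+Q+N+2\lambda\bar r}\,2^{2R}\right). \tag{8}$$

Both theorems are weakenings of one bound. Put
$$\kappa=N'/K,\qquad L=\kappa^2K,\qquad D_0=N'-L=NN'/K.$$
Regressing $W_i$ on $G_i$ in (1) gives
$$S_i=V_i+\kappa G_i+T_i, \tag{9}$$
where $T_i\sim\mathrm N(0,D_0)$ and $T^n$ is independent of $(M,V^n,G^n)$. Separating such an inaccessible remainder is a standard step in remote estimation [12].

**Lemma.** If $(R,D)$ is achievable, then for some $g\in[0,\sqrt{P/Q'}]$, with $s=K2^{2R}/P_Y$,
$$2^{2R}\le1+p/K, \tag{10}$$
$$D\ge D_0+\Bigl(\sqrt{Q's}-\sqrt{L(1-s)}\Bigr)_+^2. \tag{11}$$
Note that (10) ensures $s\le1$.

*Proof.* By Fano's inequality, for every $\varepsilon>0$ some code has $I(M;Y^n\mid V^n)\ge n(R-\varepsilon)$ and distortion at most $D+\varepsilon$. The conclusion is a closed condition and $g$ has a compact range. It therefore suffices to treat one code with $I(M;Y^n\mid V^n)\ge nR$ and distortion at most $D$, where $R$ is any real number.

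Drop the superscript $n$ and use the inner product $\langle A,B\rangle=\frac1n\mathsf E(A^{\mathsf T}B)$, with norm $\|\cdot\|$. Write $X=gV+\tilde X$ with $\tilde X\perp V$, allowing $g<0$ for now. Then $Y=aV+\tilde X+G$ is an orthogonal sum, $\|\tilde X\|^2\le p$, and $\|Y\|^2\le P_Y$.

Let $F=V-\mathsf E(V\mid Y)$ and $d=\|F\|^2$. Since $F$ is orthogonal to every square-integrable function of $Y$,
$$\langle F,Y\rangle=\langle F,\hat S\rangle=0,\qquad\langle F,V\rangle=d. \tag{12}$$

We have $nR\le h(Y\mid V)-h(G)$. The conditional entropy can be bounded in two ways:
$$h(Y\mid V)\le h(\tilde X+G),$$
$$h(Y\mid V)=h(Y)+h(V\mid Y)-h(V)\le h(Y)+h(F)-h(V).$$
Apply $h(A)\le\frac n2\log(2\pi e\|A\|^2)$, which is an equality for $V$ and $G$. The first line gives (10), and the second gives
$$d\ge Q's>0. \tag{13}$$

By (9), the Cauchy–Schwarz inequality against $F$, and (12),
$$D-D_0\ge\|V+\kappa G-\hat S\|^2\ge\frac{(d+\kappa\langle F,G\rangle)^2}{d}. \tag{14}$$
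Bessel's inequality for $F$ and the orthogonal pair $V,G$ reads $d^2/Q'+\langle F,G\rangle^2/K\le d$. Consequently,
$$\sqrt{D-D_0}\ge\sqrt d-\sqrt{L(1-d/Q')}.$$
The right side increases with $d$, so (13) yields (11). If $g<0$, replace it by $-g$, which preserves $p$ and lowers $s$. ∎

*Proof of Theorems 2 and 3.* Take $g$ from the Lemma and let $\bar r=gQ$. Then
$$\bar r^2/(Q+\sigma_u^2)=g^2Q'\le P,\qquad P+Q+N+2\lambda\bar r=P_Y.$$

Inequality (7) is now exactly (10). Inequality (8) reads $D\ge(\sqrt{Q's}-\sqrt{N'(1-s)})_+^2$, and follows from (11) because $D_0\ge0$ and $L\le N'$.

The fraction in (5) equals $(p+N+E_S)/(N-\bar N)\ge1+p/K$, so (5) holds as well. For (6), put
$$\mu=(N'+\bar N)/K\in(0,1],\qquad x=\sqrt{Q's},\qquad y=\sqrt{L(1-s)}.$$
Since $E_S=N'\bar N/(N'+\bar N)=N'-L/\mu$, the right side of (6) is
$$E_S+(Q-E_S)(1-\mu)s=D_0+(1-\mu)(x^2-y^2/\mu).$$
The last product is nonpositive when $x\le y$, and it always equals $(x-y)^2-(\mu x-y)^2/\mu$. It is thus at most $(x-y)_+^2$, and (11) implies (6). ∎

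*Remark 1.* A single $\bar r$ serves both theorems and every $\bar N$. The proofs of Theorems 1 and 3 also apply unchanged when $\sigma_u^2=0$.

We have not yet used the relation $\langle F,Y\rangle=0$ in (12). It supplies a third term in Bessel's inequality, which leads to the following result, proved in the Appendix.

**Theorem 4.** For $P,Q,N,\sigma_u^2>0$, the rate–state-distortion region is the closure of the set of pairs given by Theorem 1.

*Remark 2.* We know of no earlier proof of Theorem 4. Its zero-rate case is Tian's theorem [3]. In the related problem of estimating the modified state $X+S$, the same combination of analog and Gelfand–Pinsker coding is optimal for asymptotically perfect reconstruction [7]. Choudhuri and Mitra [13] report its optimality for the asymptotic vector Witsenhausen problem. None of these results is used here.

## V. Numerical examples and concluding remarks

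The examples in [4] have $Q=10$ and $N=\sigma_u^2=1$, so $D_0=10/21\approx0.476$. We evaluate them using Theorem 4 and the closed form (15) below. For $P=7.7$, the optimal tradeoff runs from $(R,D)\approx(0,0.480)$ to $(1.17,4.31)$. For $P=77$, the floor $D_0$ is attained at all rates up to about $0.81$ bit.

By Theorem 4, the gap in the plots of [4] is due entirely to the outer bounds. The theorem also confirms the numerical observation in [4, Remark 3] that a reduced gain, a digital state description, and superposition coding bring no improvement.

## Appendix: Tightness of the inner bound

Let $\mathcal R$ be the closure of the set of pairs given by Theorem 1. We must show that it contains every achievable pair.

### A. Closed form of the inner bound

For $g^2Q'<P$ and real $c$, define
$$J=\frac1{Q'}+\frac{(a-c)^2}{p}+\frac{c^2}{K}.$$
Under the substitution $c=(1-\alpha)a$, the parameters of Theorem 1 correspond exactly to $0\le g<\sqrt{P/Q'}$ and $c\le a$. The denominator in (3) becomes $pQ'KJ$.

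In the scalar model of Section III, $U=(a-c)V+\tilde X$ and $Y-U=cV+G$ are observations of $V$ in independent Gaussian noises. Hence $\operatorname{Var}(V\mid Y,U)=1/J$. By (9), $S=(1-\kappa c)V+\kappa(Y-U)+T$. It follows that
$$2^{2R^*}=\frac{P_Y}{Q'KJ},\qquad D^*=D_0+\frac{(1-\kappa c)^2}{J}. \tag{15}$$

### B. Positive rate

Since $\mathcal R$ is closed, we may again treat a single code as in the Lemma, now with $R>0$. Let $\delta=Q'K2^{2R}/P_Y$, a decreasing function of $g$, and define
$$\Omega=\{(g,c):g^2Q'<P,\ \delta J\le1\},\qquad\Phi(g,c)=(1-\kappa c)^2\delta.$$

Take the signed gain $g$ of the code, for which $p>0$ by (10), and put $c=-\langle F,G\rangle/d$. From $\langle F,Y\rangle=0$ we get $\langle F,\tilde X\rangle=-(a-c)d$. Bessel's inequality for the orthogonal triple $V,\tilde X,G$, together with $\|\tilde X\|^2\le p$, gives $d^2J\le d$. Since $d\ge\delta$ by (13), we have $(g,c)\in\Omega$. Moreover, (14) gives $D\ge D_0+\Phi(g,c)$.

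It remains to match the minimum of $\Phi$ on $\Omega$ with (15). Completing the square gives
$$\delta J=\frac{K2^{2R}}{p+K}+\delta\,\frac{p+K}{pK}\Bigl(c-\frac{aK}{p+K}\Bigr)^2. \tag{16}$$
On $\Omega$ we have $p\ge K(2^{2R}-1)>0$ and $c^2\le K/\delta$, so $\Omega$ is compact. Among the minimizers of $\Phi$, let $(g,c)$ now be one with the largest $g$. Because $\delta$ decreases in $g$,

$(\ast)$ no $(g',c')\in\Omega$ has both $g'>g$ and $|c'-1/\kappa|\le|c-1/\kappa|$.

*First, $g\ge0$.* By (16), the values of $c$ allowed at gain $g$ form an interval centered at $(1+g)K/(p+K)$. Suppose $g<0$. Passing to $-g$ preserves $p$ and lowers $\delta$, so the interval remains nonempty and does not shrink. Its center moves closer to $1/\kappa$, because $K/(p+K)<1<1/\kappa$. This contradicts $(\ast)$.

*Second, $c\le a$.* Otherwise $g'=c-1$ exceeds $g$. From $\delta J\le1$ and $R>0$,
$$K+Q'(1+g')^2\le Q'KJ<P_Y=K+Q'(1+2g)+P,$$
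so $g'^2Q'<P$. Passing to $(g',c)$ lowers $\delta$ and removes the middle term of $J$. Hence $(g',c)\in\Omega$, again contradicting $(\ast)$.

*Third, $\kappa c=1$ or $\delta J=1$.* Otherwise a small move of $c$ toward $1/\kappa$ stays in $\Omega$ and lowers $\Phi$. In both cases $\Phi=(1-\kappa c)^2/J$.

The minimizer is therefore admissible in Theorem 1, and (15) gives $0<R\le R^*$ and $D\ge D^*$. Thus $(R,D)\in\mathcal R$.

### C. Zero rate

Let $a_0=1+\sqrt{P/Q'}$. Since $P_Y\le a_0^2Q'+K$, inequality (11) at $R=0$ implies
$$D\ge D_0+\frac{(1-\kappa a_0)_+^2}{1/Q'+a_0^2/K}. \tag{17}$$
Take $\alpha=0$ and $1\le a<a_0$ in (15). Then
$$2^{2R^*}=\frac{P_Y}{P_Y-p}>1,\qquad D^*=D_0+\frac{(1-\kappa a)^2}{1/Q'+a^2/K}.$$
As $a$ increases to $\min\{a_0,1/\kappa\}$, this distortion tends to the right side of (17). Hence $(0,D)\in\mathcal R$, and Theorem 4 follows. ∎

## References

[1] A. Sutivong, M. Chiang, T. M. Cover, and Y.-H. Kim, "Channel capacity and state estimation for state-dependent Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

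[2] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[3] C. Tian, "Amplification of the hidden Gaussian channel states," in *Proc. IEEE ISIT*, 2012.

[4] B. Bandemer, C. Tian, and S. Shamai (Shitz), "Gaussian state amplification with noisy state observations," in *Proc. IEEE ISIT*, 2013, pp. 181–185; arXiv:1302.2178.

[5] C. Tian, B. Bandemer, and S. Shamai (Shitz), "Gaussian state amplification with noisy observations," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[6] S. I. Gelfand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[7] P. Grover, A. B. Wagner, and A. Sahai, "Information embedding and the triple role of control," arXiv:1306.5018.

[8] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616.

[9] V. Anantharam and F. Baccelli, "Information-theoretic capacity and error exponents of stationary point processes under random additive displacements," arXiv:1012.4924.

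[10] U. Erez, S. Shamai (Shitz), and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[11] J. F. C. Kingman, *Poisson Processes*. Oxford University Press, 1993.

[12] J. K. Wolf and J. Ziv, "Transmission of noisy information to a noisy receiver with minimum distortion," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[13] C. Choudhuri and U. Mitra, "On Witsenhausen's counterexample: The asymptotic vector case," in *Proc. IEEE ITW*, 2012.
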